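# Distributed Multi-Agent Reinforcement Learning without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network of agents with private rewards controls an unknown nonlinear plant driven by Gaussian noise. We show that if the plant and the reward are Lipschitz, the agents can learn a policy within ε of the global optimum over all Gaussian policies with bounded mean. For each fixed ε, the samples, computation and communication are polynomial in the state dimension and the number of agents. Nothing is assumed about the approximation error of the critic. We bound that error by a new dimension-free approximation theorem for polynomials of the observed trajectory. Two examples show that the exponent must grow with the accuracy and the horizon, and that a polynomial critic needs past states even though the plant is Markov and fully observed.

## 1. INTRODUCTION

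In distributed multi-agent reinforcement learning (MARL), agents that talk only to their neighbors seek a policy that is best for the average of their private rewards. Zhang et al. (2018) gave consensus-based actor-critic algorithms for this task. Heredia and Mou (2019) posed the problem of reaching the globally optimal discounted policy with continuous states and inputs. Their theorem concerns convergence near a stationary point, provided that the bias of a linear critic is small. Finite-time analyses such as Chen et al. (2022) keep the approximation error as a term in the bound. These results leave open whether a critic of manageable size with small bias exists when the plant is unknown, nonlinear and high-dimensional.

The known results suggest that it may not. Dynamic programming with Lipschitz data has complexity exponential in the state dimension (Chow and Tsitsiklis, 1989), and so do nonparametric learning bounds (Shah and Xie, 2018). The randomized method of Rust (1997) needs a known model, and Bray (2022) showed that its hypotheses force most state variables to be nearly uninformative. Sparse sampling (Kearns et al., 2002) needs a simulator at each decision. For plants with additive Gaussian noise, Kakade et al. (2020) and Ren et al. (2022) assume that the dynamics lie in a known class of small complexity. The recent networked algorithm of Wang et al. (2026) uses known local dynamics, has constants exponential in the local dimension, and guarantees stationarity.

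In this paper we show that Gaussian noise and Lipschitz continuity suffice. The class of plants includes the benchmark $x_{t+1}=\varphi|x_t|+v^\top u_t+\text{noise}$ used by Heredia and Mou (2019), and its versions in any dimension with arbitrary Lipschitz coupling. To our knowledge, this is the first guarantee of global near-optimality for this class that is polynomial in the dimension and uses only trajectories, even for a single agent. The exponent is very large, so the result concerns tractability and is not a practical recipe.

The main step is an approximation theorem. Learning by low-degree regression goes back to Linial et al. (1993). Bizeul and Klartag (2025) developed it for Lipschitz functions under Gaussian and log-concave laws, and the Gaussian approximation rate was recently extended to strongly log-concave laws (arXiv:2612.44755). The law of a nonlinear trajectory need be neither log-concave nor a product. One can expand in Hermite polynomials of the driving noise (Cameron and Martin, 1947), but that noise is unobserved. Recovering it requires the dynamics, and an error ε in each of $n$ coordinates leaves a Euclidean error $\epsilon\sqrt n$. We prove that identification is unnecessary: with suitably weighted degrees, polynomials of the trajectory and polynomials of the noise span almost the same space.

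*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. For a multi-index $\alpha$, $|\alpha|$ is the sum of its entries, $\mathrm{He}_\alpha$ is the orthonormal Hermite polynomial, and $e_\alpha(\mu)=\mu^\alpha/\sqrt{\alpha!}$. The $i$th unit multi-index is $1_i$. For standard Gaussian $\zeta$ and square-integrable $g=\sum g_\alpha\mathrm{He}_\alpha$, we use the standard identities

$$\partial_i\mathrm{He}_\alpha=\sqrt{\alpha_i}\,\mathrm{He}_{\alpha-1_i},\qquad \mathbb E\,g(\mu+\zeta)=\sum_\alpha g_\alpha e_\alpha(\mu),\qquad \sum_{|\alpha|=l}e_\alpha(\mu)e_\alpha(\mu')=\frac{\langle\mu,\mu'\rangle^l}{l!}.\tag{1}$$

## 2. PROBLEM FORMULATION

Let $m$ agents communicate over a connected undirected graph $\mathbb G$ and act on the plant

$$x_0=\bar x+\varrho_0,\qquad x_{t+1}=f(x_t,u_t)+\varrho_{t+1}.\tag{2}$$

Here $x_t\in\mathbb R^n$, agent $i$ applies the $i$th entry of $u_t\in\mathbb R^m$, and each $\varrho_t\sim\mathcal N(0,I_n)$ is independent of the past. Both $f$ and $\bar x$ are unknown. The plant can be restarted, and each run is called an episode.

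Every agent observes the state and the joint input. Agent $i$ privately receives a reward $r_{i,t}$, deterministic or random, with conditional mean $r_i(x_t,u_t)$. Let $R=\frac1m\sum_i r_i$.

Write $h_t=(x_0,u_0,\dots,u_{t-1},x_t)$ and $\mathbb B=\{\mu\in\mathbb R^m:|\mu|\le B\}$, where $B>0$. A policy $\pi$ is *admissible* if

$$u_t=\mu_t(h_t)+\zeta_t,\qquad \mu_t(h_t)\in\mathbb B,$$

where the $\mu_t$ are measurable and each $\zeta_t\sim\mathcal N(0,I_m)$ is independent of the past. Each agent draws its own entry of $\zeta_t$. This class contains every Gaussian actor with this covariance and with mean in $\mathbb B$, however it is parametrized. The policy with $\mu_t\equiv0$ is the *exploration policy*.

For $\gamma\in(0,1)$, let

$$J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tR(x_t,u_t),\qquad J^*=\sup_\pi J(\pi).$$

Let $Q^*(x,\mu)$ be the optimal return from state $x$ when the first mean is $\mu$. The **problem** is for all agents to obtain, by talking to neighbors, one policy with return near $J^*$ and a critic near $Q^*$, at a cost polynomial in $n$ and $m$.

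## 3. THE UPDATE

The update is a distributed form of fitted value iteration (Munos and Szepesvári, 2008), with a linear critic and a greedy actor. Given $\epsilon\in(0,1)$ and a Lipschitz bound $L\ge1$, set

$$H=\Big\lceil\frac1{1-\gamma}\ln\frac{2}{\epsilon(1-\gamma)}\Big\rceil,\qquad \kappa=e^{B^2/2},\qquad \Lambda=HL^H,\qquad \delta=\frac{\epsilon}{4H(10\kappa)^H},$$

$$j=\lceil\log_2(He^{2B^2}/\delta)\rceil,\qquad b=\lceil49\Lambda^6/\delta^2\rceil,\qquad K=b^{5^{H-1}}.$$

None of these depends on $n$ or $m$, and $\gamma^H/(1-\gamma)\le\epsilon/2$.

### 3.1 Critic Training

Let $\phi_t(h_t)$ list the monomials of degree at most $K$ in the entries of $h_t$. For $t<H$ there are at most $q=(H(n+m)+1)^K$ of them. Let $\mathrm{He}(u)$ and $e(\mu)$ list $\mathrm{He}_\alpha(u)$ and $e_\alpha(\mu)$ for $|\alpha|\le j$. These vectors have at most $q'=(m+1)^j$ entries. By (1), $|e(\mu)|\le\kappa$ on $\mathbb B$.

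The critic at time $t$ has a weight matrix $W_t$ and takes the form

$$\hat Q_t(h,\mu)=\hat c_t(h)^\top e(\mu),\qquad \hat c_t(h)=\Gamma\big(W_t^\top\phi_t(h)\big).\tag{3}$$

The map $\Gamma$ clips each entry to $[-H,H]$ and then projects onto the Euclidean ball of radius $H$.

Let $N$ be the least positive integer with $c_0H^2qq'(1+\ln N)/N\le\delta^2$, where $c_0$ is the universal constant in Lemma 4 below. For each $t<H$, the agents run a separate batch of $N$ exploration episodes up to $x_{t+1}$. From batch $t$, agent $i$ forms matrices $\Phi_t$ and $Y_{i,t}$, with one row per episode equal to $\phi_t(h_t)^\top$ and $r_{i,t}\mathrm{He}(u_t)^\top$ respectively. It computes $\Phi_t^+Y_{i,t}$, where $+$ denotes the pseudoinverse.

The agents then average these matrices, for all $t$ at once, by passing partial sums up a spanning tree of $\mathbb G$ and the average back down. This is their only exchange of data.

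### 3.2 Actor Training

Given $c$ with $|c|\le H$, the actor must nearly maximize the polynomial $c^\top e(\mu)$ on $\mathbb B$. We restrict the search to its influential directions, an idea used in Diakonikolas et al. (2021).

Form the matrix $M$ with entries $M_{i,\alpha}=\sqrt{\alpha_i+1}\,c_{\alpha+1_i}$ for $|\alpha|<j$, and zero for $|\alpha|=j$. Let $S$ be the span of its left singular vectors with singular value above $\tau=\delta/(2\kappa B)$. Take a cubic grid in $S\cap\mathbb B$ that comes within $\delta/(2\kappa H\sqrt j)$ of every point of $S\cap\mathbb B$. Let $\mathcal A(c)$ be the grid point that maximizes $c^\top e(\mu)$. All agents use the same measurable rule to choose bases and break ties.

Starting from $\hat V_H=0$, each agent performs the following for $t=H-1,\dots,0$.

*Critic Update:* Let $Z_t$ have rows $\hat V_{t+1}(h_{t+1})\mathrm{He}(u_t)^\top$, taken from batch $t$, and set

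$$W_t=\frac1m\sum_{i=1}^m\Phi_t^+Y_{i,t}+\gamma\,\Phi_t^+Z_t.\tag{4}$$

*Actor Update:*

$$\hat\mu_t(h)=\mathcal A(\hat c_t(h)),\qquad \hat V_t(h)=\text{clip}_{[0,H-t]}\,\hat Q_t(h,\hat\mu_t(h)).\tag{5}$$

The learned policy $\hat\pi$ uses the means $\hat\mu_t$ for $t<H$ and zero afterwards. Each agent computes the joint mean and applies its own entry.

## 4. MAIN RESULT

We make three assumptions.

(A1) The map $f:\mathbb R^{n+m}\to\mathbb R^n$ is $L$-Lipschitz.

(A2) The function $R$ is measurable, and $L$-Lipschitz in $x$ for each $u$.

(A3) Every reward $r_{i,t}$ lies in $[0,1]$.

Computation is counted in exact real arithmetic, with singular value decompositions at polynomial cost.

**Theorem 1.** Under (A1)–(A3), the update (3)–(5) gives all agents the same policy $\hat\pi$ and the same critics. With the outer expectation taken over the training data,

$$J^*-\mathbb E\,J(\hat\pi)\le\epsilon,\tag{6}$$

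and, for every admissible $\pi$ and $t<H$,

$$\gamma^t\,\mathbb E\,\mathbb E_\pi\sup_{\mu\in\mathbb B}|\hat Q_t(h_t,\mu)-Q^*(x_t,\mu)|\le\epsilon.\tag{7}$$

The agents send $2(m-1)$ messages. The number of episodes, the length of each message, and each agent's work for training and for each decision are at most $(n+m)^C$. The constant $C$ depends only on $\epsilon,\gamma,L,B$.

The following theorem takes the place of a hypothesis on the bias of the critic. In it, $\Lambda$ and $b$ are arbitrary.

**Theorem 2.** Let $\xi_1,\dots,\xi_T$ be independent standard Gaussian vectors of any finite dimensions, and let

$$X_t=\xi_t+F_t(\xi_1,\dots,\xi_{t-1}),$$

where $F_1$ is constant and each $F_t$ is $\Lambda$-Lipschitz. For every integer $b\ge2$ and every 1-Lipschitz real function $g$, there is a polynomial $p$ of degree less than $b^{5^{T-1}}$ such that

$$\|g(\xi_1,\dots,\xi_T)-p(X_1,\dots,X_T)\|\le\frac{1+6\Lambda}{\sqrt b}.$$

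**Remark 1.** The plant need not be stable, differentiable, sparse or of low rank. For fixed $\gamma,L,B$, our bound on $\ln C$ is polynomial in $1/\epsilon$. For an objective with a fixed finite horizon, the same proof makes $C$ itself polynomial in $1/\epsilon$. Proposition 1 gives lower bounds on $C$, which do not match these upper bounds.

**Remark 2.** The noise in (2) may have an unknown covariance $\Sigma\succ0$. The span of the features is unchanged by $x\mapsto\Sigma^{-1/2}x$, so Theorem 1 holds with $L$ measured in those coordinates.

The proofs use four lemmas. Lemma 1 gives Theorem 2, which in turn gives Lemma 2.

In the setting of Theorem 2, put

$$K_t=b^{5^{T-t}},\qquad k=K_1,\qquad w_t=k/K_t.$$

The $w_t$ are increasing integers with $w_1=1$ and $w_{t-1}/w_t=K_t^{-4}$. Give each variable in block $t$ the weight $w_t$, and let $\deg\alpha$ be the weighted degree of a multi-index. Let $\mathcal P_\ell$ be the space of polynomials whose monomials have $\deg\alpha<\ell$. Let $\Pi_\ell$ be the orthogonal projection onto the span of $\{\mathrm{He}_\alpha(\xi):\deg\alpha<\ell\}$, and let $\Pi_\ell^\perp=I-\Pi_\ell$. Both $\mathcal P_\ell$ and $\Pi_\ell$ are zero for $\ell\le0$. We apply these notions entrywise to tensor-valued functions.

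**Lemma 1.** If $b\ge36\Lambda^2$, then every $p\in\mathcal P_k$ satisfies

$$\|\Pi_k^\perp p(X)\|\le\frac{6\Lambda}{\sqrt b}\,\|\Pi_kp(X)\|.$$

*Proof.* Let $\nabla_s$ be the derivative in $\xi_s$. Let $D_s$ be the derivative of a polynomial in its $s$th block of arguments, so that $D_s$ maps $\mathcal P_\ell$ into $\mathcal P_{\ell-w_s}$. All polynomials below are evaluated at $X$. As functions of $\xi$ they are locally Lipschitz, and they and their gradients have polynomial growth. Their Hermite expansions can therefore be differentiated once, term by term, in $L^2$.

*Step 1: one derivative.* Let $P\in\mathcal P_\ell$ be tensor-valued, with $\ell\ge1$. By (1), $\nabla_s\Pi_\ell=\Pi_{\ell-w_s}\nabla_s$, and $\sum_sw_s\|\nabla_sg\|^2=\sum_\alpha(\deg\alpha)|g_\alpha|^2$. Hence

$$\sum_s\frac{w_s}{\ell}\|\Pi_{\ell-w_s}\nabla_sP\|^2\le\|\Pi_\ell P\|^2,\qquad \sum_s\frac{w_s}{\ell}\|\Pi^\perp_{\ell-w_s}\nabla_sP\|^2\ge\|\Pi^\perp_\ell P\|^2.\tag{8}$$

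The chain rule gives, almost everywhere,

$$\nabla_sP=D_sP+E_sP,\qquad E_sP=\sum_{t>s}(D_tP)\nabla_sF_t.$$

The Jacobian of $F_t$ has operator norm at most $\Lambda$, so $\sum_{s<t}|(D_tP)\nabla_sF_t|^2\le\Lambda^2|D_tP|^2$. Also $D_tP=0$ unless $\ell>w_t$, in which case $w_s/\ell\le K_t^{-4}$ for all $s<t$. Minkowski's inequality over $t$ gives

$$\Big(\sum_s\frac{w_s}{\ell}\|E_sP\|^2\Big)^{1/2}\le\Lambda\sum_{t\ge2}K_t^{-2}\|D_tP\|.\tag{9}$$

*Step 2: all derivatives.* For a word $\sigma=(s_1,\dots,s_r)$ of block indices, let $D_\sigma=D_{s_r}\cdots D_{s_1}$ and $\ell_\sigma=k-w_{s_1}-\dots-w_{s_r}$. Then $D_\sigma p\in\mathcal P_{\ell_\sigma}$. Sums over words will include only those with $\ell_\sigma\ge1$, since $D_\sigma p=0$ for the others. Define

$$\lambda(\sigma)=\prod_{i=1}^r\frac{w_{s_i}}{k-w_{s_1}-\dots-w_{s_{i-1}}},\qquad a_r^2=\sum_{\sigma\text{ of length }r}\lambda(\sigma)\|D_\sigma p\|^2.$$

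Define $a_r^-$ and $a_r^+$ in the same way, with $D_\sigma p$ replaced by $\Pi_{\ell_\sigma}D_\sigma p$ and $\Pi^\perp_{\ell_\sigma}D_\sigma p$ respectively. Then $a_0^-=\|\Pi_kp\|$, $a_0^+=\|\Pi_k^\perp p\|$, and $a_r\le a_r^-+a_r^+$. All three sequences vanish for $r\ge k$. Put

$$z_r=\Lambda\sum_{t\ge2}K_t^{-2}\Big(\sum_{\sigma\text{ of length }r}\lambda(\sigma)\|D_tD_\sigma p\|^2\Big)^{1/2},\qquad z=\sum_{r\ge0}z_r.$$

Appending a letter $s$ to $\sigma$ multiplies $\lambda(\sigma)$ by $w_s/\ell_\sigma$. Apply (8) and (9) to $P=D_\sigma p$ with $\ell=\ell_\sigma$, and use Minkowski's inequality in the weighted sum over $(\sigma,s)$. This gives

$$a^-_{r+1}\le a_r^-+z_r,\qquad a_r^+\le a_{r+1}^++z_r.$$

Thus $a_r^-\le a_0^-+\sum_{i<r}z_i$ and $a_r^+\le\sum_{i\ge r}z_i$. With $a^*=\max_ra_r<\infty$, we obtain

$$a^*\le a_0^-+z,\qquad a_0^+\le z.\tag{10}$$

*Step 3: bounding $z$.* Let $\sigma$ have length $r$, with $D_tD_\sigma p\ne0$, so that $\ell_\sigma>w_t$. Let $t\sigma$ be the word obtained by placing $t$ first. Partial derivatives of a polynomial commute, so $\|D_tD_\sigma p\|=\|D_{t\sigma}p\|$. Moreover,

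$$\frac{\lambda(\sigma)}{\lambda(t\sigma)}=\frac{k}{w_t}\prod_{i=1}^r\Big(1-\frac{w_t}{k-w_{s_1}-\dots-w_{s_{i-1}}}\Big)\le K_t(1-1/K_t)^r.$$

The inner sum in $z_r$ is therefore at most $K_t(1-1/K_t)^ra_{r+1}^2$. Since $\sum_{r\ge0}(1-1/K_t)^{r/2}\le2K_t$,

$$z\le2\Lambda a^*\sum_{t\ge2}K_t^{-1/2}\le\frac{2\Lambda a^*}{\sqrt b}(1+b^{-2}+b^{-12}+\cdots)\le\frac{3\Lambda}{\sqrt b}\,a^*\le\frac{a^*}2.$$

By (10), $a^*\le2a_0^-$, and so $a_0^+\le z\le6\Lambda a_0^-/\sqrt b$. ∎

**Proof of Theorem 2:** Subtract the mean of $g$. The Gaussian Poincaré inequality gives $\|g\|\le1$, so $p=0$ works if $b<36\Lambda^2$.

Otherwise, consider the linear map $p\mapsto\Pi_kp(X)$ from $\mathcal P_k$ to the range of $\Pi_k$. If $\Pi_kp(X)=0$, Lemma 1 gives $p(X)=0$ almost surely. Each $X_t$ is a shifted standard Gaussian given the earlier blocks, so $X$ has a density and $p=0$. The map is therefore injective. Both spaces have bases indexed by $\{\alpha:\deg\alpha<k\}$, so it is also surjective.

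Choose $p\in\mathcal P_k$ with $\Pi_kp(X)=\Pi_kg$. Its ordinary degree is less than $k$. As in (8),

$$\|\Pi_k^\perp g\|^2\le\sum_s\frac{w_s}k\|\nabla_sg\|^2\le\frac1b.$$

Lemma 1 now gives $\|g-p(X)\|\le\|\Pi_k^\perp g\|+\|\Pi_k^\perp p(X)\|\le(1+6\Lambda)/\sqrt b$. ∎

We return to the control problem and the constants of Section 3. Define the $H$-step value functions by $V_H=0$ and

$$G_t(x,u)=R(x,u)+\gamma\,\mathbb E\,V_{t+1}(f(x,u)+\varrho),$$

$$Q_t(x,\mu)=\mathbb E\,G_t(x,\mu+\zeta),\qquad V_t(x)=\max_{\mu\in\mathbb B}Q_t(x,\mu).$$

They take values in $[0,H-t]$. Let $c_t(x)=\mathbb E[G_t(x,\zeta)\mathrm{He}(\zeta)]$. For the rest of this section, $\|\cdot\|$ is taken over a fresh exploration episode.

**Lemma 2.** For each $t<H$:

(i) $|Q_t(x,\mu)-c_t(x)^\top e(\mu)|\le\delta$ for all $x$ and all $\mu\in\mathbb B$;

(ii) there is a matrix $W$ with $\|c_t(x_t)-W^\top\phi_t(h_t)\|\le\delta$.

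*Proof.* By (1) and Cauchy–Schwarz, the error in (i) is at most

$$H\Big(\sum_{l>j}\frac{B^{2l}}{l!}\Big)^{1/2}\le H\big(4^{-j}e^{4B^2}\big)^{1/2}\le\delta.$$

For (ii), if $V_{t+1}$ is $a$-Lipschitz, then $G_t(\cdot,u)$ and $V_t$ are $L(1+a)$-Lipschitz. By induction, they are all $\Lambda$-Lipschitz.

Split $h_t$ into the blocks $(x_0,u_0),\dots,(x_{t-1},u_{t-1}),x_t$. Under exploration, these at most $H$ blocks have the form in Theorem 2, with noise blocks $(\varrho_0,\zeta_0),\dots,\varrho_t$. By induction, the block at time $s$ is $(s+1)L^s$-Lipschitz in the noise, and its drift is $sL^s$-Lipschitz. Both constants are at most $\Lambda$. For fixed $u$, the variable $G_t(x_t,u)$ is thus $\Lambda^2$-Lipschitz in the noise.

Let $\mathcal R$ map a random variable to its residual after orthogonal projection onto the span of the entries of $\phi_t(h_t)$. Theorem 2 gives $\|\mathcal RG_t(x_t,u)\|\le7\Lambda^3/\sqrt b\le\delta$ for every $u$. Since $\mathcal R$ is bounded and linear, Bessel's inequality in $u$ gives

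$$\sum_{|\alpha|\le j}\|\mathcal Rc_{t,\alpha}(x_t)\|^2\le\int\|\mathcal RG_t(x_t,u)\|^2\,\mathcal N(0,I_m)(du)\le\delta^2.\qquad∎$$

**Lemma 3.** If $|c|\le H$, then $c^\top e(\mathcal A(c))\ge\max_{\mu\in\mathbb B}c^\top e(\mu)-\delta$. The size of the grid is bounded independently of $n$ and $m$.

*Proof.* The gradient of $c^\top e(\mu)$ is $Me(\mu)$, and $|M|^2=\sum_\alpha|\alpha|c_\alpha^2\le jH^2$. Hence $\dim S\le jH^2/\tau^2$, which bounds the size of the grid.

On $\mathbb B$, the component of the gradient orthogonal to $S$ has norm at most $\tau\kappa$. Projecting a maximizer onto $S$ therefore loses at most $\tau\kappa B=\delta/2$. The whole gradient has norm at most $\kappa H\sqrt j$, so moving to the grid loses at most another $\delta/2$. ∎

**Lemma 4** (Györfi et al., 2002, Theorem 11.3). Let $(X,Y)$ be a random pair, with $X$ in a Euclidean space and $Y$ real. Suppose that $g(x)=\mathbb E[Y\mid X=x]$ satisfies $|g|\le H$, and that $\mathrm{Var}(Y\mid X)\le H^2$. Let $\mathcal F$ be a linear space of functions of dimension at most $q$. Let $\hat g$ be a least-squares fit in $\mathcal F$ to $N$ independent samples, clipped to $[-H,H]$. Then, for a universal constant $c_0$,

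$$\mathbb E\|\hat g-g\|^2\le c_0H^2\frac{q(1+\ln N)}N+8\inf_{p\in\mathcal F}\|p-g\|^2,$$

where the norms are taken under the law of $X$.

This lemma needs no bound on the features, on their coefficients, or on the conditioning of $\Phi_t$.

**Proof of Theorem 1:** After the averaging step, all agents apply the same deterministic operations to the same data, so they agree. The numbers $q,q',N$ are polynomial in $n+m$, and the actor's grid has bounded size. This proves the claims on resources.

Write $\|Y\|_*=(\mathbb E\|Y\|^2)^{1/2}$ for the norm over both the training data and a fresh exploration episode.

*Regression.* By linearity, (4) is a least-squares regression of $y\,\mathrm{He}(u_t)$ on $\phi_t(h_t)$, where

$$y=\frac1m\sum_ir_{i,t}+\gamma\hat V_{t+1}(h_{t+1})\in[0,H].$$

Condition on batches $t+1,\dots,H-1$. This fixes $\hat V_{t+1}$ and leaves the episodes of batch $t$ independent and identically distributed. Let $g(h_t)=\mathbb E[y\,\mathrm{He}(u_t)\mid h_t]$ and $\Delta=\|\hat V_{t+1}-V_{t+1}\|$.

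Under exploration, $u_t$ is standard Gaussian and independent of $h_t$. So each entry of $y\,\mathrm{He}(u_t)$ has conditional variance at most $H^2$, and Bessel's inequality gives $|g|\le H$. The vector $g-c_t$ consists of Hermite coefficients of

$$u\mapsto\gamma\,\mathbb E[\hat V_{t+1}-V_{t+1}\mid h_t,u_t=u].$$

The inequalities of Bessel and Jensen give $\|g-c_t\|\le\Delta$. By Lemma 2(ii), $g$ is within $\delta+\Delta$ of a function $W^\top\phi_t$.

Apply Lemma 4 to each entry and sum. The final projection in $\Gamma$ cannot increase the distance to $g$. By the choice of $N$, the conditional mean of $\|\hat c_t-g\|^2$ is at most $\delta^2+8(\delta+\Delta)^2$. Removing the conditioning and using Minkowski's inequality,

$$\|\hat c_t-c_t\|_*\le4\delta+4\|\hat V_{t+1}-V_{t+1}\|_*.\tag{11}$$

*Propagation.* Let $\mathcal E_t=\sup_{\mu\in\mathbb B}|\hat Q_t(h_t,\mu)-Q_t(x_t,\mu)|$. Lemmas 2(i) and 3 give, pointwise,

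$$\mathcal E_t\le\kappa|\hat c_t-c_t|+\delta,\qquad|\hat V_t-V_t|\le\mathcal E_t+\delta,\qquad V_t(x_t)-Q_t(x_t,\hat\mu_t)\le2\mathcal E_t+\delta.\tag{12}$$

Set $\beta_t=\|\mathcal E_t\|_*+\delta$ for $t<H$, and $\beta_H=0$. From (11) and (12), $\beta_t\le6\kappa\delta+4\kappa\beta_{t+1}$. Backward induction gives $\beta_t\le(10\kappa)^{H-t}\delta$.

*Change of policy.* Under an admissible $\pi$, the law of $h_t$ has density

$$\prod_{s<t}\exp\big(\mu_s^\top u_s-|\mu_s|^2/2\big)$$

with respect to its exploration law. Each factor has conditional second moment $e^{|\mu_s|^2}\le\kappa^2$, so the density has norm at most $\kappa^t$. By Cauchy–Schwarz, $\mathbb E_\pi\mathcal E_t\le\kappa^t\|\mathcal E_t\|$. This holds for each realization of the training data, so it also covers policies that depend on the data. Therefore

$$\mathbb E\,\mathbb E_\pi\mathcal E_t+\delta\le\kappa^t\beta_t\le(10\kappa)^H\delta=\frac{\epsilon}{4H}.\tag{13}$$

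Since $0\le Q^*-Q_t\le\gamma^{H-t}/(1-\gamma)$, this proves (7).

Finally, let $J_H(\pi)$ be the expected discounted reward over the first $H$ steps. Telescoping gives

$$\mathbb EV_0(x_0)-J_H(\pi)=\sum_{t<H}\gamma^t\,\mathbb E_\pi\big[V_t(x_t)-Q_t(x_t,\mu_t)\big].$$

The right side is nonnegative, so $J^*\le\mathbb EV_0(x_0)+\epsilon/2$. For $\pi=\hat\pi$, its mean over the data is at most $\epsilon/2$, by (12) and (13). Since $J\ge J_H$, (6) follows. ∎

## 5. EXAMPLES

We give two examples that limit how far Theorem 1 can be improved. Both take $m=1$ and $B=1$. Both use the following fact: if $|\chi|\le1$, then $x\mapsto\mathbb E\chi(x+\zeta)$ is 1-Lipschitz, because its gradient is $\mathbb E[\chi(x+\zeta)\zeta]$.

The first example bounds the exponent from below. Its case $t=0$ is a control counterpart of the regression lower bound of Bizeul and Klartag (2025).

**Proposition 1.** Let $t\ge0$ and $k\ge1$ be integers, let $a=\min\{1,L^t/\sqrt k\}$, and let $\epsilon\le\gamma^ta/100$. For all large $n$, any algorithm that achieves (6) on every instance satisfying (A1)–(A3) needs a budget of more than $\lfloor n/k\rfloor^k/2000$ observed steps. This holds even if $f$ is known.

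Thus $C\ge\lfloor(100\epsilon)^{-2}\rfloor$ for small ε, and $C\ge\lfloor L^{2t}\rfloor$ whenever $\gamma^t\ge100\epsilon$.

*Proof.* Take $f(x,u)=Lx$ and $\bar x=0$. Then $x_t=sz$, with $z$ standard Gaussian and $s\ge L^t$. Put $d=\lfloor n/k\rfloor$, $D=d^k$ and $\rho=1-1/(2k)$. Let $\Psi(z)=D^{-1/2}z^{(1)}\otimes\dots\otimes z^{(k)}$, where the $z^{(i)}$ are disjoint groups of $d$ coordinates. Then $\mathbb E\Psi\Psi^\top=I/D$, and $|\Psi(z)|\to1$ in probability as $n\to\infty$.

For $\theta\in\mathbb R^D$, define

$$g_\theta(z)=\mathbb E_{z'}\sin\langle\theta,\Psi(z_\rho)\rangle,\qquad z_\rho=\rho z+\sqrt{1-\rho^2}\,z',$$

with $z'$ an independent standard Gaussian. This function is bounded by 1 and is $\sqrt{2k}$-Lipschitz. Let the rewards be Bernoulli with mean

$$R(x,u)=\tfrac12+\tfrac a2\,\mathrm{sign}(u)\,g_\theta(x/s).$$

Then (A1)–(A3) hold.

Inputs do not affect the state, so a policy's loss is a sum of nonnegative losses over time. Let $\psi(z)=\mathbb E_\pi[\mathrm{sign}(u_t)\mid x_t=sz]$, which depends only on the policy. Since $\mathbb E\,\mathrm{sign}(1+\zeta)\ge2/3$, the loss at time $t$ is at least

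$$\frac{\gamma^ta}2\Big(\frac23\mathbb E_z|g_\theta|-\mathbb E_z[\psi g_\theta]\Big).\tag{14}$$

Draw $\theta\sim\mathcal N(0,I_D)$. Gaussian integration by parts and the identity $\mathbb E[\Psi(z)\mid z_\rho]=\rho^k\Psi(z_\rho)$ give

$$\mathbb E\big[g_\theta(z)\langle\theta,\Psi(z)\rangle\big]=\rho^k\,\mathbb E\big[|\Psi|^2e^{-|\Psi|^2/2}\big]\to\rho^ke^{-1/2}>0.3.$$

As $\mathbb E\langle\theta,\Psi\rangle^2=1$, we get $\mathbb E|g_\theta|\ge\mathbb Eg_\theta^2\ge0.09$ for large $n$.

For fixed $\psi$, the function $\theta\mapsto\mathbb E_z[\psi g_\theta]$ is odd and $D^{-1/2}$-Lipschitz. By Gaussian concentration it is centered and sub-Gaussian with variance proxy $1/D$. Fix the training noises and the algorithm's internal randomness, which are independent of $\theta$. After at most $N$ steps, the output is one of at most $2^N$ policies, determined by the binary rewards. The expected maximum of $\mathbb E_z[\psi g_\theta]$ over these is at most $\sqrt{2N\ln2/D}$, which is below $0.03$ if $N\le D/2000$. The mean of (14) is then at least $0.015\gamma^ta>\epsilon$, so (6) fails for some $\theta$. ∎

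Critics usually depend only on the current state and input. The second example shows that polynomial critics of that form fail. It uses the spiked tensor model of Richard and Montanari (2014) and the low-degree calculation surveyed by Kunisky et al. (2019).

**Proposition 2.** There are a constant $c>0$ and instances with $n=2d^3$ and $L=200$ that have the following property. Let $G(x,u)$ be the action-value function of any Markov policy. For every fixed $K$ and all large $d$, every polynomial $p$ of degree at most $K$ satisfies

$$\|G(x_1,u_1)-p(x_1,u_1)\|\ge c$$

under the exploration policy.

*Proof.* Take $\bar x=0$. Read vectors $a_1,a_2,a_3\in\mathbb R^d$ and a scalar $s_0$ from disjoint coordinates of $x$. Set

$$v_i=\frac{a_i}{\max\{|a_i|,\sqrt d/2\}},\quad U=v_1\otimes v_2\otimes v_3,\quad s=\sin s_0,\quad f(x,u)=(48\sqrt d\,U,\ sU).$$

Each $v_i$ has norm at most 1 and is $2/\sqrt d$-Lipschitz, so $f$ is 200-Lipschitz. Below, $U$ and $s$ are evaluated at $x_0$.

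We first construct a Lipschitz function of $x_1$ that is correlated with $s$. For $x=(y,y')$, let $\hat U(y)$ be a measurable maximizer of $\langle y,\cdot\rangle$ over unit rank-one tensors. Put

$$\chi(x)=\mathrm{sign}\langle\hat U(y),y'\rangle,\qquad g(x)=\mathbb E\chi(x+\varrho'),$$

where $\varrho'$ is an independent standard Gaussian. Then $g$ is bounded by 1 and is 1-Lipschitz.

The first half of $x_1+\varrho'$ is $y=48\sqrt d\,U+\sqrt2Z$, with $Z$ a standard Gaussian tensor. The maximum of $\langle Z,\cdot\rangle$ over unit rank-one tensors is at most twice its maximum over triples from a $1/6$-net of the sphere. Such a net has at most $13^d$ points, so a union bound shows that this maximum is at most $8\sqrt d$ with probability tending to one. Also $|U|=1$ with probability tending to one. On these events, $\langle\hat U,U\rangle\ge1-16\sqrt2/48\ge1/2$.

Given $(U,y,s)$, the inner product of $\hat U$ with the second half of $x_1+\varrho'$ has law $\mathcal N(s\langle\hat U,U\rangle,2)$. Since $s$ is independent of $(U,y)$,

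$$\liminf_{d\to\infty}\mathbb E[s\,g(x_1)]\ge c_1:=\mathbb E\big[s\,\mathrm{sign}(s/2+\sqrt2\zeta)\big]>0.\tag{15}$$

We next show that polynomials of $x_1$ are almost uncorrelated with $s$. Write $x_1=F+\varrho$, and let primes now denote independent copies. We have

$$\langle F,F'\rangle=(48^2d+ss')\prod_{i=1}^3\langle v_i,v_i'\rangle,\qquad|\langle v_i,v_i'\rangle|\le\frac{4|\langle a_i,a_i'\rangle|}d.$$

So $\mathbb E|\langle F,F'\rangle|^l=O(d^{-l/2})$ for each fixed $l\ge1$. For $\omega\in\{1,s\}$, (1) gives

$$\sum_{|\alpha|=l}\big(\mathbb E[\omega\,e_\alpha(F)]\big)^2=\frac{\mathbb E[\omega\omega'\langle F,F'\rangle^l]}{l!}=o(1).$$

By (1) and Cauchy–Schwarz, uniformly over polynomials $P$ of degree at most $2K$,

$$\mathbb E[\omega P(x_1)]=\mathbb E\omega\cdot\mathbb EP(\varrho)+o(1)\|P(\varrho)\|.$$

Let $p$ have degree at most $K$. Gaussian hypercontractivity gives $\|p(\varrho)^2\|\le3^K\|p(\varrho)\|^2$. Taking $P=p^2$ and $\omega=1$ shows that $\|p(x_1)\|=(1+o(1))\|p(\varrho)\|$. Taking $P=p$ and $\omega=s$ then gives $\mathbb E[s\,p(x_1)]=o(1)\|p(x_1)\|$.

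The best degree-$K$ approximation $p$ of $g(x_1)$ has norm at most 1. By (15),

$$\|g(x_1)-p(x_1)\|\ge\mathbb E\big[s\,(g(x_1)-p(x_1))\big]\ge c_1-o(1).$$

Finally, take $R(x,u)=\frac12+\frac12\mathrm{sign}(u)g(x)$. As $f$ ignores $u$, we have $\mathbb E[\mathrm{sign}(u_1)G(x_1,u_1)\mid x_1]=g(x_1)/2$. Multiplying by $\mathrm{sign}(u_1)$ and conditioning on $x_1$ is an $L^2$ contraction. It sends polynomials of degree at most $K$ to polynomials in $x_1$ of degree at most $K$. The claim follows with $c=c_1/3$. ∎

Since $x_1$ is a Lipschitz image of a Gaussian vector, this example also shows that Theorem 2 does not extend to arbitrary Lipschitz images.

## 6. CONCLUSION

For Lipschitz plants with Gaussian noise, small critic bias can be proved and need not be assumed. Polynomials of the observed trajectory, of a degree that does not depend on the dimension, approximate the optimal critic. One round of averaging then lets agents with private rewards learn a globally near-optimal Gaussian policy at a cost polynomial in the state dimension and the number of agents.

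Two questions remain. Our degree is doubly exponential in the horizon, while Proposition 1 forces only a singly exponential one. The method also uses restarts, and we do not know whether one trajectory of a contractive plant suffices.

## REFERENCES

arXiv:2612.44755. Gaussian-rate polynomial approximation for strongly log-concave measures. Preprint.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Bray, R.L. (2022). A comment on "Using randomization to break the curse of dimensionality". *Econometrica*, 90(4), 1915–1929.

Cameron, R.H. and Martin, W.T. (1947). The orthogonal development of non-linear functionals in series of Fourier–Hermite functionals. *Annals of Mathematics*, 48(2), 385–392.

Chen, Z., Zhou, Y., Chen, R.R., and Zou, S. (2022). Sample and communication-efficient decentralized actor-critic algorithms with finite-time analysis. In *ICML*.

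Chow, C.S. and Tsitsiklis, J.N. (1989). The complexity of dynamic programming. *Journal of Complexity*, 5(4), 466–488.

Diakonikolas, I., Kane, D.M., Kontonis, V., Tzamos, C., and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. In *COLT*.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Heredia, P.C. and Mou, S. (2019). Distributed multi-agent reinforcement learning by actor-critic method. *IFAC-PapersOnLine*, 52(20), 363–368.

Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. (2020). Information theoretic regret bounds for online nonlinear control. In *NeurIPS*.

Kearns, M., Mansour, Y., and Ng, A.Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 193–208.

Kunisky, D., Wein, A.S., and Bandeira, A.S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

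Linial, N., Mansour, Y., and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3), 607–620.

Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9, 815–857.

Ren, T., Zhang, T., Szepesvári, C., and Dai, B. (2022). A free lunch from the noise: Provable and practical exploration for representation learning. In *UAI*.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. In *NeurIPS*.

Rust, J. (1997). Using randomization to break the curse of dimensionality. *Econometrica*, 65(3), 487–516.

Shah, D. and Xie, Q. (2018). Q-learning with nearest neighbors. In *NeurIPS*.

Wang, D., Dai, P., Yu, W., and Ren, W. (2026). Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554.

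Zhang, K., Yang, Z., Liu, H., Zhang, T., and Başar, T. (2018). Fully decentralized multi-agent reinforcement learning with networked agents. In *ICML*, 5872–5881.
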